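# Existence Theorems of Hartman–Stampacchia Type with the Ordinary Derivative in Finite Dimensions, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Clarke's derivative can be replaced by the ordinary derivative in a hemivariational inequality whose superpotential is differentiable but not of class $C^1$. For a compact convex set in a finite dimensional space, we determine when solutions exist for all continuous operators and all such superpotentials with the usual growth. This happens exactly when the integral term acts along one direction, or when the set is two dimensional and the term acts along two. For networks with a full dimensional set of admissible loop flows, the condition says that the graph has at most two circuits.

**Key words:** Hemivariational inequalities, Darboux property, Discontinuous derivatives, Kakeya constructions, Network flows

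## 1. Introduction and the main results

Let $K$ be a nonempty compact convex subset of a finite dimensional space $V$. By the theorem of Hartman and Stampacchia [7], for every continuous $F:K\to V^*$ some $u\in K$ satisfies

$$\langle F(u),v-u\rangle\ge 0\quad\text{for all } v\in K. \tag{1}$$

Panagiotopoulos, Fundo and Rădulescu [8] added a nonsmooth integral term to (1). Their data are a bounded open set $\Omega\subset\mathbf R^N$, a linear map $T:V\to L^p(\Omega,\mathbf R^k)$ with $1\le p<\infty$, written $Tu=\hat u$, and a Carathéodory function $j(\omega,\eta)$ which is locally Lipschitz in $\eta\in\mathbf R^k$. Its Clarke gradient is subject to

**(j)** $|z|\le\kappa_1(\omega)+\kappa_2(\omega)|\eta|^{p-1}$ for all $z\in\partial j(\omega,\eta)$, where $\kappa_1\in L^{p/(p-1)}(\Omega)$ and $\kappa_2\in L^\infty(\Omega)$.

Corollary 1 of [8] solves, for every continuous $A:K\to V^*$, the problem

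**(P)** Find $u\in K$ with $\displaystyle\langle Au,v-u\rangle+\int_\Omega j^0(\omega,\hat u;\hat v-\hat u)\,d\omega\ge0$ for all $v\in K$.

Suppose that, in addition, $j(\omega,\cdot)$ is everywhere differentiable. We then call $j$ a *differentiable superpotential*. The reaction law $\nabla j$ is now single valued, but a solution of (P) need not obey it. For instance, $\eta^2\sin(1/\eta)$ has derivative $0$ at the origin and Clarke gradient $[-1,1]$. This leads to the problem

**(P′)** Find $u\in K$ with $\displaystyle\langle Au,v-u\rangle+\int_\Omega \langle\nabla j(\omega,\hat u),\hat v-\hat u\rangle\,d\omega\ge0$ for all $v\in K$.

If $A$ is a gradient, a minimizer of the energy solves (P′). For general $A$ the method of [8] does not apply, since it needs the upper semicontinuity of $j^0$. Later extensions, such as [4], also retain $j^0$.

The closest results come from real analysis. A derivative on $\mathbf R$ is of Baire class one and has the Darboux property; we denote the class of such functions by $\mathcal{DB}_1$. One scalar law of this class can be handled by results of Stallings [9] and Brown [1]. Csörnyei, O'Neil and Preiss [5] and Elekes, Keleti and Prokaj [6] proved that the composition of two derivatives mapping $[0,1]$ into itself has a fixed point. Szuca [10] extended this to finite compositions. These theorems correspond to one particular, cyclic, coupling of the laws. Our aim is to settle the question for arbitrary continuous couplings.

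Assume $\dim K\ge1$, and let $V_0$ be the span of $K-K$. Choosing representatives on a basis, we write $\hat u(\omega)=T_\omega u$, with $T_\omega:V\to\mathbf R^k$ linear.

DEFINITION 1. *The number of directions $d$ of $T$ on $K$ is the least number of hyperplanes of $V_0$ such that almost every $T_\omega$ vanishes on one of them. If no finite family suffices, then $d=\infty$.*

THEOREM 1. *Let $V$ be finite dimensional, and let $K$ and $T$ be as above. Problem (P′) has a solution for every continuous $A$ and every differentiable superpotential $j$ if and only if*

$$d=1\qquad\text{or}\qquad d=\dim K=2 .$$

The main part of the sufficiency is the next theorem, which will be proved first. Rectangles always have sides parallel to the axes.

THEOREM 2. *Let $K\subset\mathbf R^2$ be compact and convex with nonempty interior, let $A:K\to\mathbf R^2$ be continuous, and put*

$$F(x,y)=A(x,y)+(g(x),h(y)). \tag{2}$$

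*Then (1) has a solution in each of the following cases:*

*(a) $g$ and $h$ are locally bounded derivatives;*

*(b) $K$ is a rectangle and $g,h\in\mathcal{DB}_1$.*

REMARK 1. The theorem of [5, 6] follows from the case of (b) in which $A$ is a rotation (Section 3.2). The operators constructed for the necessity in Theorem 1 are nonlinear. Section 3.3 gives a counterexample with a linear, strongly monotone operator and $k=2$.

We use two classical facts (see [2]). The restriction of a Baire one map to a nonempty closed set has a dense set of continuity points. Also, a function $g\in\mathcal{DB}_1$ has a connected graph over every interval. Thus intervals are connected in the *$g$-topology*, the coarsest topology on $\mathbf R$ making $x\mapsto(x,g(x))$ continuous. The field (2) is $g$-continuous in $x$ and $h$-continuous in $y$.

Such a field may wind infinitely often along a segment, so it need not have a continuous argument. We therefore ask only for continuity of differences.

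DEFINITION 2. *An argument of $F$ on a product of intervals is a real function $\theta$ with $F=|F|(\cos\theta,\sin\theta)$. It is admissible if every function $\theta(\cdot,y)-\theta(\cdot,y')$ is $g$-continuous and every function $\theta(x,\cdot)-\theta(x',\cdot)$ is $h$-continuous.*

LEMMA 1. *Let $g,h\in\mathcal{DB}_1$. If the field (2) has no zero in a compact rectangle $R$, then it has an admissible argument on $R$.*

*Proof.* Admissibility is preserved by adding $2\pi m(x)+2\pi n(y)$, for arbitrary integer valued functions $m,n$. Admissible arguments on two rectangles with a common side can therefore be made to agree on that side, and their union is then admissible. By subdivision and successive gluing, local existence implies existence on any product of an interval with a compact interval.

Let $E$ be the closed set of points having no rectangular neighbourhood in $R$ with an admissible argument. We must show that $E$ is empty. Otherwise, let $u_0$ be a continuity point of $F|_E$. By symmetry we may assume $F_1(u_0)=3\varepsilon>0$. Choose a compact neighbourhood $I\times J$ of $u_0$ in $R$ on which $A_1$ oscillates by less than $\varepsilon$, and such that $F_1>2\varepsilon$ on $E\cap(I\times J)$. Fix $c\in J$ and put

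$$G=\{x\in I:F_1(x,c)>\varepsilon\}.$$

This set is $g$-open in $I$ and contains the compact projection $C$ of $E\cap(I\times J)$. Moreover, $F_1>0$ on $G\times J$.

Let $I'$ be a component of $I\setminus C$. It has an endpoint in $C$, so it meets $G$ by connectedness. There is an admissible argument $\theta$ on $I'\times J$. By adding $2\pi n(y)$ we make it equal to the principal argument on one vertical segment over $G$. Then $\theta(x,\cdot)$ is $h$-continuous for every $x\in I'$. By adding $2\pi m(x)$ we now make it equal to the principal argument on all of $(G\cap I')\times J$.

Do this for every $I'$, and use the principal argument on $C\times J$. The resulting $\theta$ is $h$-continuous in $y$. Its differences $\theta(\cdot,y)-\theta(\cdot,y')$ are $g$-continuous on $G$ and on $I\setminus C$, two $g$-open sets covering $I$. Hence $\theta$ is admissible, contrary to $u_0\in E$. □

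## 2. Proof of the theorems

### 2.1. PROOF OF THEOREM 2

Suppose that (1) has no solution. In particular, $F\ne0$ on $K$.

*Step 1. Closed paths.*

Call a closed horizontal segment in $K$ *tame* if $F$ has a $g$-continuous argument on it. Use the $h$-topology for vertical segments. By connectedness, the increment of such an argument is well defined. A *tame path* is a finite succession of tame segments, and its increment is the sum of theirs.

Two horizontal segments in $K$ with the same projection span a rectangle in $K$. By Lemma 1, if one is tame, so is the other. Consequently, a horizontal segment in $K$ is tame whenever its projection lies in the projection of a tame path. The same holds for vertical segments.

If all sides of a rectangle are tame, adding a suitable $2\pi m(x)+2\pi n(y)$ makes an admissible argument separately continuous. So the increment around the rectangle is zero.

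A closed tame path is, as a chain, the sum of the boundaries of the cells of the grid through its vertices, weighted by their winding numbers. Cells of nonzero weight lie in $K$ and have tame sides. Hence *every closed tame path has increment zero*.

*Step 2. The argument on the boundary.*

Parametrize $\partial K$ as $b(t)$, $t\in\mathbf R$, by the polar angle about an interior point $o$. Let $\varphi(t,v)$ be the continuous argument of $b(t)-v$ on $\mathbf R\times\operatorname{int}K$ with $\varphi(t,o)=t$.

Since $b(t)$ is not a solution, the convex set of points $v\in\operatorname{int}K$ with $\langle F(b(t)),b(t)-v\rangle>0$ is nonempty. Let $\Theta(t)$ be the argument of $F(b(t))$ satisfying

$$|\Theta(t)-\varphi(t,v)|<\pi/2$$

for these $v$. It does not depend on $v$, and $\Theta(t+2\pi)=\Theta(t)+2\pi$.

Write $t\sim t'$ if some tame path from $b(t)$ to $b(t')$ has increment $\Theta(t')-\Theta(t)$. By Step 1, every tame path between these points then has this increment. This is an equivalence relation, and

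$$t\not\sim t+2\pi. \tag{3}$$

On a proper subarc of $\partial K$ we identify points with their parameters.

The sides of the rectangle circumscribed about $K$ meet $K$ in four *faces*, which may be points. On the bottom face we may take $\varphi\in(-\pi,0)$, so that $\Theta\in(-3\pi/2,\pi/2)$. Thus $\Theta$ is a $g$-continuous argument there. The other faces are similar, so all points of any one face are equivalent. For a rectangle this contradicts (3), which proves (b).

From now on assume (a). The rest of $\partial K$ consists of at most four open, strictly monotone arcs, which we call *oblique*.

*Step 3. Mean values on oblique arcs.*

Let $\Gamma$ be part of an oblique arc, issuing from a point $z$ of its closure. After a translation, reflections and possibly an exchange of axes, $z=0$ and $\Gamma$ is the graph of a strictly increasing convex function $y=\phi(x)$. We use $r=x$ as parameter. Near $z$ it is bi-Lipschitz equivalent to arc length.

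The inverse $\psi=\phi^{-1}$ is concave, and

$$\frac1r\int_0^r h(\phi(x))\,dx=\frac1r\int_0^{\phi(r)}h(y)\psi'(y)\,dy .$$

Since $\psi'$ is nonincreasing, the right side is an average of the means of $h$ over intervals $[0,s]$ with $s\le\phi(r)$. It tends to $h(0)$, because $h$ is a derivative. Therefore the mean of $F$ over the parameters $[0,r]$ tends to $F(z)$. Subtracting, we find that for each fixed $\delta>0$,

$$\text{the mean of $F$ over the parameters $[r,(1+\delta)r]$ tends to $F(z)$ as } r\to0. \tag{4}$$

*Step 4. A local comparison.*

Fix $b_0=b(t_0)$, and choose $v\in\operatorname{int}K$ such that $\nu=b_0-v$ satisfies $\langle F(b_0),\nu\rangle>0$. Put $P_i=\nu_iF_i$. After exchanging the axes if necessary, choose $\varepsilon>0$ so that

$$P_1>8\varepsilon,\qquad P_1+P_2>8\varepsilon \tag{5}$$

hold at $b_0$. Take an open square $Q$ about $b_0$ so small that, on $K\cap Q$:

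- each $\nu_iA_i$ oscillates by less than $\varepsilon$;
- $|\langle F(u),u-b_0\rangle|<\varepsilon$;
- $|\varphi(t,v)-\varphi(t_0,v)|<\pi/2$ at boundary points.

Let $\operatorname{Arg}$ be the branch of the argument off the closed ray through $-\nu$, normalized by $\operatorname{Arg}\nu=\varphi(t_0,v)$. Thus $\operatorname{Arg}F$ is defined wherever $P_1>0$ or $P_2>0$. Put

$$G=\{x:\nu_1(g(x)+A_1(b_0))>3\varepsilon\}.$$

We call a point of $\partial K\cap Q$:

- *marked* if its abscissa lies in $G$;
- *steep* if $P_1+P_2>8\varepsilon$ there;
- *principal* if $\Theta=\operatorname{Arg}F$ there.

The choice of $Q$ gives the following facts, where chords are taken in $K\cap Q$.

1. Points with $P_1>4\varepsilon$ are marked. On the vertical chord through a marked point, $P_1>2\varepsilon$.
2. Points with $P_1+P_2\ge\varepsilon$ are principal. In particular, steep points are principal.
3. On the horizontal chord through an unmarked steep point, $P_2>0$.
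4. A marked point which is not principal has $P_2<-\varepsilon$, so $P_2<0$ on its horizontal chord.

Orient each oblique arc so that, when $c$ comes after $b$, the corner $(x_c,y_b)$ lies on the inner side of the arc. Call a subarc *short* if its circumscribed rectangle meets $\partial K$ only in that subarc. For $b,c$ on a short subarc, $K$ contains the *elbow* which runs horizontally from $b$ to this corner and then vertically to $c$.

*Claim. Let $b,b',b''$ follow one another on a short subarc in $Q$ whose points are all equivalent. If $b$ and $b''$ are marked and $b'$ is steep, then $b$ is principal.*

First, some $c\in\{b',b''\}$ is both marked and principal. If $b'$ is marked, take $c=b'$. Otherwise $\operatorname{Arg}F$ is defined along the whole elbow from $b'$ to $b''$, by facts 1 and 3. Since $b'\sim b''$, the point $b''$ is then principal.

Suppose that $b$ is not principal. On the horizontal part of the elbow from $b$ to $c$ we have $P_2<0$. At both ends of that part, and on the vertical part, we have $P_1>0$. The elbow is therefore tame, with increment $\operatorname{Arg}F(c)-\operatorname{Arg}F(b)$. Since $b\sim c$, the point $b$ is principal after all. This proves the Claim.

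*Step 5. Passing to the end of an arc.*

Let $E$ be the relatively closed set of points of the oblique arcs which have no boundary neighbourhood of mutually equivalent points. All points of an oblique subarc missing $E$ are equivalent.

Keep the notation of Step 4. Let $\Gamma$ be an oblique subarc issuing from $b_0$, and assume one of the following:

(i) $\Gamma\setminus\{b_0\}$ misses $E$;

(ii) $b_0\in E$ is a continuity point of $F|_E$, and $E$ accumulates at $b_0$ along $\Gamma$.

We show first that *every marked point $b\in\Gamma$ close to $b_0$ is principal*.

In case (i), let $r$ be the parameter of $b$. Consider the two consecutive pieces of $\Gamma$ ahead of $b$, with end parameters $r$, $(1+\delta)^{\pm1}r$ and $(1+\delta)^{\pm2}r$. The two half-tangents of $K$ at $b_0$ are distinct. So for a small fixed $\delta$ and all small $r$, the union of these pieces is short. By (4), the first contains a steep point and the second a marked point. The Claim applies.

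In case (ii), all subarcs close to $b_0$ are short. All points of $E$ close to $b_0$ satisfy (5), so they are marked and principal. Any other nearby marked point $b$ lies in a gap of $E$ with both ends close to $b_0$. By (4), steep points and marked points of the gap accumulate at its forward end. The Claim applies again.

We show next that *if the vertical chord of $K$ through $b_0$ is not a single point, then all points of $\Gamma$ close to $b_0$ are equivalent to $b_0$*.

After shortening $\Gamma$, choose a horizontal segment $L\subset K\cap Q$ which starts at a relative interior point of that chord and has the same projection as $\Gamma$. Let $\Gamma'$ be a component of $\Gamma\setminus(E\cup\{b_0\})$. It contains marked points, by (4). Its points are joined by tame paths, so by Step 1, $F$ has a $g$-continuous argument on the part of $L$ over $\Gamma'$.

Any two marked points of $\Gamma'$ are equivalent and principal. They are joined to $L$ by vertical segments on which $P_1>0$. Hence this argument on $L$ can be chosen equal to $\operatorname{Arg}F$ over all marked points of $\Gamma'$.

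Make this choice for every $\Gamma'$, and use $\operatorname{Arg}F$ over the remaining points of $\Gamma$, which are marked. As in Lemma 1, the result is $g$-continuous on two $g$-open sets covering $L$. Thus $L$ is tame, and every marked point of $\Gamma$ is equivalent to $b_0$. Since each $\Gamma'$ contains a marked point, every point of $\Gamma$ is equivalent to $b_0$.

*Step 6. Conclusion.*

If $E\neq\emptyset$, take for $b_0$ a continuity point of $F|_E$. Its horizontal and vertical chords are nondegenerate, and on each side of it a small subarc satisfies (i) or (ii). Step 5 gives $b_0\notin E$. Hence $E$ is empty.

It remains to cross an endpoint $b_0$ of a face. Apply Step 4 at $b_0$. If the vertical chord is nondegenerate, Steps 2 and 5 show that $b_0$ is equivalent to the nearby points on both sides.

Otherwise $b_0$ is the unique leftmost or rightmost point of $K$. Nearby vertical chords lie in $Q$ and join the two branches of $\partial K$ at $b_0$. Choose one with abscissa in $G$. An end lying on an oblique arc is principal by Step 5. An end lying on a horizontal face is also principal, because the branch used in Step 2 and $\operatorname{Arg}$ agree at $F(b_0)$, and hence on the whole half-plane $\{\xi:\nu_1\xi_1>0\}$. Since $P_1>0$ on the chord, its ends are equivalent.

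Going once around $\partial K$, we obtain $t\sim t+2\pi$ for some $t$. This contradicts (3). □

### 2.2. PROOF OF THEOREM 1: SUFFICIENCY

A translation of $K$ can be absorbed in $j$ without affecting (j). Here and in Section 2.3 we may therefore assume $V=V_0=\mathbf R^n$ and $0\in\operatorname{int}K$. Problem (P′) is then (1) for $F=A+\nabla J$, where

$$J(u)=\int_\Omega\big(j(\omega,T_\omega u)-j(\omega,0)\big)\,d\omega .$$

Differentiation under the integral is justified by (j) and dominated convergence. Splitting $\Omega$ according to Definition 1 gives

$$\nabla J(u)=\sum_{i=1}^d g_i(\ell_iu)\,\ell_i,$$

where the $\ell_i$ are pairwise nonproportional linear forms and the $g_i$ are locally bounded derivatives. If $d=n=2$, take $\ell_1,\ell_2$ as coordinates and apply Theorem 2(a).

For $d=1$ we follow the fixed point argument of [9]. Brown [1] proved that every open set containing the graph of a $\mathcal{DB}_1$ function on a compact interval also contains the graph of a continuous function on that interval. The set

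$$Z=\{(\ell_1u,\xi):\ \xi\in\mathbf R,\ u\text{ solves (1) for }F=A+\xi\ell_1\}$$

is closed. By the Hartman–Stampacchia theorem it meets the graph of every continuous function on $\ell_1(K)$. Hence it meets the graph of $g_1$, which gives a solution. □

### 2.3. PROOF OF THEOREM 1: NECESSITY

We need two lemmas. The first pushes the zero of a field along a path into a point of discontinuity, where it disappears.

LEMMA 2. *Let $n\ge2$, let $e$ be a unit vector, and let $\Phi:K\to\mathbf R^n$ be bounded and omit the ray $\{-te:t\ge0\}$. Let $\gamma:[0,1]\to\operatorname{int}K$ be a path with $\gamma(0)=0$. Suppose that $\Phi$ is continuous on an open set $O\subset K\setminus\{0\}$ containing $\gamma((0,1])$, and that $\Phi(\gamma(t))\to0$ as $t\downarrow0$. Then there is a continuous $A$ such that (1) has no solution for $F=A+\Phi$.*

*Proof.* Prolong $\gamma$ to $[0,\infty)$, avoiding the origin, so that $\gamma(t)=-te$ for large $t$. Choose a closed ball $B\subset\operatorname{int}K$ about $0$ which misses $\gamma([1,\infty))$. Put $X=K\setminus\{0\}$ and $\Gamma=\gamma((0,1])$.

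Choose a continuous function $\mu$ with $\mu(0)=0$ and $|\Phi(u)|<\mu(|u|)$ on $\Gamma$. This inequality defines an open neighbourhood $U\subset O$ of $\Gamma$. Since $\Gamma$ is closed in $X$, there is a continuous $\chi:X\to[0,1]$, supported in $U$, which equals $1$ on an open neighbourhood $U'$ of $\Gamma$. Then $\chi\Phi$ extends continuously to $K$, with value $0$ at the origin.

Choose a continuous $\tau:X\to[0,\infty]$ equal to $0$ on $\partial K$ and on the prolonged path, and to $\infty$ on $B\setminus U'$. Let $W(u)$ be the unit vector in the direction of $u-\gamma(\tau(u))$, with $W(u)=e$ where $\tau(u)=\infty$. This is well defined and continuous on $X$. For $M>0$ put

$$Au=M|u|W(u)-\chi(u)\Phi(u),\qquad A0=0 .$$

Then $A$ is continuous, $F(0)=\Phi(0)\ne0$, and $F=M|u|W+(1-\chi)\Phi$ on $X$. This field has no zero in $U'$, where $\chi=1$. It has none in $B\setminus U'$, where $W=e$, by the assumption on the ray. For large $M$ it has no zero outside $B$, and $\langle F(u),u\rangle>0$ on $\partial K$. So no point solves (1). □

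The second lemma is a form of Besicovitch's Venetian blind construction. The idea of connecting the slats by zigzags and iterating on the connecting pieces is found in Chang and Csörnyei [3]. Write $\pi_s(x,y)=sx+y$. For a compact set $P$ and a compact interval $I$, put

$$\|P\|_I=\sup_{s\in I}\operatorname{meas}\pi_s(P).$$

LEMMA 3. *Let $I_1,\dots,I_q$ be consecutive compact intervals of equal length, let $\sigma$ be a plane segment, and let $\varepsilon>0$. There are a polygonal path $\gamma$ in the $\varepsilon$-neighbourhood of $\sigma$, with the same ends as $\sigma$, and compact sets $P_i$ with $\|P_i\|_{I_i}<\varepsilon$, such that $\gamma\subset P_i\cup P_l$ whenever $|i-l|\ge4$.*

*Proof.* The quantity $\|\cdot\|_I$ is subadditive. A strict upper bound for $\|P\|_I$ persists for a small closed neighbourhood of $P$: cover each $\pi_s(P)$ by a slightly larger open set and use the compactness of $I$. We may therefore treat the pairs of intervals one after another, keeping later modifications inside the neighbourhoods already obtained.

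So let $I=[a,a+\lambda]$ and $I'=[a',a'+\lambda]$, with $|a-a'|\ge4\lambda$. We must approximate a given polygonal path, keeping its ends, by a path $P\cup P'$ with $\|P\|_I$ and $\|P'\|_{I'}$ arbitrarily small.

Put $v_s=(1,-s)$. Consider finitely many segments parallel to $v_a$ whose horizontal extents sum to $w$. Divide $I$ by equally spaced points $a=s_0<\dots<s_m$. For $i=0,\dots,m-1$ in turn, replace each segment parallel to $v_{s_i}$ by a fine zigzag of vertical segments and segments parallel to $v_{s_{i+1}}$.

The horizontal extents still sum to $w$, and the vertical pieces created have total length $w\lambda$. For $s\in[s_i,s_{i+1}]$, the nonvertical segments of stage $i$ have a $\pi_s$-image of measure at most $w\lambda/m$. If the later zigzags are fine enough, the union $P$ of the final nonvertical segments therefore satisfies $\|P\|_I\le2w\lambda/m$.

Now replace the given path by a fine zigzag parallel to $v_a$ and $v_{a'}$. Apply the above procedure to the two families, using $I$ and $I'$ respectively. Apart from sets as small as we wish for $\|\cdot\|_I$ or $\|\cdot\|_{I'}$, only vertical pieces remain.

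Repeat the whole operation on these pieces. A vertical segment of length $L$ gives $w=L/|a-a'|$ for each family, so it leaves vertical pieces of total length $2L\lambda/|a-a'|\le L/2$. After finitely many rounds the remaining length is arbitrarily small, and we add those pieces to $P$. □

Assume now that $n\ge3$ and $d\ge2$, or that $n=2$ and $d\ge3$. We use superpotentials of the form $j(\omega,\eta)=f(\omega,\langle c(\omega),\eta\rangle)$, with $c$ and $\partial_2f$ bounded. They satisfy (j). Write $\ell_\omega u=\langle c(\omega),T_\omega u\rangle$.

*Case 1. Diffuse directions.*

Suppose that there are a set $\Omega'$ of positive measure and a measurable $c$ such that, after renumbering the coordinates, $\ell_\omega e_2=1$ on $\Omega'$ and $s(\omega)=\ell_\omega e_1$ takes each value only on a null subset of $\Omega'$.

Shrinking $\Omega'$, we may assume that $c$ and $\ell_\omega$ are bounded and that $s$ takes values in a compact interval $S$. There is an open cone $O$ about the positive $e_2$-axis on which $u_2/2<\ell_\omega u<2u_2$ for all $\omega\in\Omega'$.

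For $m\ge1$, divide $S$ into $m$ equal intervals. Apply Lemma 3 in the $(e_1,e_2)$-plane to the segment from $2^{-m}e_2$ to $2^{-m-1}e_2$, with $\varepsilon\le4^{-m-1}$ so small that the resulting path $\gamma_m$ lies in $O$. If $i$ is the first index with $s(\omega)\in I_i$, put

$$g_m(\omega,t)=\Big(1-\delta_m^{-1}\operatorname{dist}\big(t,\pi_{s(\omega)}(P_i\cap\gamma_m)\big)\Big)_+ .$$

For small $\delta_m>0$, each $g_m(\omega,\cdot)$ has integral less than $4^{-m}$ and support in $[2^{-m-4},2^{-m+3}]$. Hence $g=\sup_mg_m$ is continuous in $t\neq0$, vanishes for $t\le0$, and satisfies $\int_0^tg=O(t^2)$. So $g(\omega,\cdot)$ is a derivative.

Take $f=-\int_0^tg$ on $\Omega'$ and $j=0$ elsewhere. Then $\nabla J$ differs by a continuous field from

$$\Phi(u)=|u|e_2+\int_{\Omega'}\big(1-g(\omega,\ell_\omega u)\big)\ell_\omega\,d\omega .$$

We have $\Phi_2>0$ everywhere, and $\Phi$ is continuous on $O$.

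For $u\in\gamma_m$, the integrand vanishes unless $s(\omega)$ belongs to an interval of length $4|S|/m$, depending on $u$. Since the distribution of $s$ has no atoms, the measure of these $\omega$ tends to zero uniformly as $m\to\infty$. Thus $\Phi\to0$ along the path formed by the $\gamma_m$. Lemma 2, applied to the part of this path near $0$, gives a problem (P′) without solutions.

*Reduction of the remaining cases.*

If $T_\omega$ has rank at least two on a set of positive measure, then Case 1 applies. Indeed, a nonzero $2\times2$ minor lets us prescribe $\ell_\omega e_2=1$ and $\ell_\omega e_1=\omega_1$.

So if Case 1 does not apply, almost every $T_\omega$ has rank at most one. Moreover, off a null set, each ratio of two entries in a row of $T_\omega$ takes only countably many values. The kernels of the nonzero $T_\omega$ then form a countable family, and exactly $d$ of them occur with positive measure.

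If $\ker\ell$ is one of these, we can arrange $\ell_\omega=\ell$ on a set of positive measure, with $c$ bounded. Thus any term $g(\ell u)\ell$, with $g$ a bounded derivative, can be included in $\nabla J$.

The two remaining cases use the same laws. Put $x_m=10^{-5^m}$ and $y_m=x_m^4$ for $m\geq 1$, and define

$$\alpha(t)=\sum_m\Big(1-\frac{|t-x_m|}{x_m^2}\Big)_+,\qquad \beta(t)=\sum_m\Big(1-\frac{|t-y_m|}{y_m^2}\Big)_+ .$$

These functions have values in $[0,1]$ and vanish for $t\le0$. They are derivatives, since they are continuous off $0$ and their integrals over $[0,t]$ are $O(t^2)$. Let $\gamma$ be the monotone polygonal staircase with successive vertices

$$(x_m+x_m^2,\,y_m),\quad (x_m,\,y_m-y_m^2),\quad (x_m,\,y_{m+1}+y_{m+1}^2),\quad (x_m-x_m^2,\,y_{m+1}),$$

for $m=1,2,\dots$. It tends to the origin, and

$$\alpha(x)+\beta(y)=1\quad\text{on }\gamma. \tag{6}$$

*Case 2. Three directions in the plane.*

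In suitable linear coordinates, three of the available forms are $y$, $x+y$ and $x-y$. Write $\alpha_\pm=\alpha(x\pm y)$ and choose

$$\nabla J=-\tfrac12\alpha_+\,(1,1)+\tfrac12\alpha_-\,(1,-1)-\beta(y)\,(0,1).$$

Put $\Phi=\nabla J+(|u|,1+2|u|)$, so that

$$\Phi_1=|u|-\tfrac12(\alpha_+-\alpha_-),\qquad \Phi_2=1+2|u|-\beta(y)-\tfrac12(\alpha_++\alpha_-).$$

This field is continuous in the sector $0<y<x$, which contains $\gamma$. The function $\alpha$ has Lipschitz constant $x_m^{-2}$ on $[x_m/2,\infty)$. So $|\alpha_\pm-\alpha(x)|\le x_m^2$ on the part of $\gamma$ where $y_{m+1}<y\le y_m$. By (6), $\Phi\to0$ along $\gamma$.

Suppose that $\alpha_+$, $\alpha_-$ and $\beta(y)$ are all positive, with $x+y$ in the $m$-th tent of $\alpha$. If $x-y$ were in a later tent, then $x_m/4<y<x_m$, where $\beta$ vanishes. So both points lie in the same tent. This gives $y\le x_m^2$, hence $y\le2x_m^4$, and

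$$|\alpha_+-\alpha_-|\le4x_m^2<2|u|. \tag{7}$$

Now let $u\neq0$ and $\Phi_1(u)=0$, so that $\alpha_+=\alpha_-+2|u|$. By (7), either $\beta(y)=0$ or $\alpha_-=0$. In both cases $\Phi_2(u)\ge|u|>0$. Also $\Phi(0)=e_2$. Thus $\Phi$ omits the ray $\{-te_2:t\ge0\}$, and Lemma 2 applies.

*Case 3. Two directions, $n\ge3$.*

Choose coordinates $u=(x,y,z,w)\in\mathbf R^3\times\mathbf R^{n-3}$ in which $x$ and $y$ are available forms. Take $\nabla J=(\alpha(x),\beta(y),0,0)$.

The staircase is a graph $x-y=\phi(x+y)$. Extend $\phi$ continuously to $\mathbf R$, with $\phi=0$ on $(-\infty,0]$, and put

$$W_0(u)=\big(x+y-z,\ x+y+z,\ x-y-\phi(x+y),\ w\big).$$

If $W_0(u)=-\lambda u$ with $\lambda\ge0$, then successively $x+y=0$, $z=\lambda x$ and $2x=-\lambda^2x$. Since also $w=0$, we get $u=0$.

Choose a closed ball $B\subset\operatorname{int}K$ about $0$ of radius less than $x_1/2$. Let $\tau:K\to[0,1]$ be continuous, equal to $0$ on $B$ and to $1$ on $\partial K$. Then $W=(1-\tau)W_0+\tau u$ vanishes only at $0$. Put

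$$A=MW-\tfrac14(e_1+e_2).$$

For large $M$, the field $F=A+\nabla J$ has no zero outside $B$, and $\langle F(u),u\rangle>0$ on $\partial K$.

Inside $B$, the equation $F_3=0$ forces either $(x,y)\in\gamma$ or $x=y\le0$. But

$$F_1+F_2=2M(x+y)+\alpha(x)+\beta(y)-\tfrac12$$

is positive in the first case, by (6), and negative in the second. Hence (P′) has no solution. □

## 3. Applications

### 3.1. DIFFERENTIABLE LAWS IN NETWORKS

In the network problem of [8, Section 3.2], the branch flows are $s=s_0+Bu$. Here $u\in\mathbf R^n$, $n\ge1$, is the vector of loop flows, and the columns of $B$ form a basis of the cycle space. Let $K\subset\mathbf R^n$ be compact and convex with nonempty interior. Allowing the loops to interact through an arbitrary continuous $A$, we seek $u\in K$ such that

$$\langle Au,v-u\rangle+\sum_i j_i'\big((s_0+Bu)_i\big)\,(Bv-Bu)_i\ge0\quad\text{for all }v\in K, \tag{8}$$

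where the sum runs over the branches.

COROLLARY 1. *Problem (8) is solvable for all continuous $A$ and all differentiable, locally Lipschitz $j_i:\mathbf R\to\mathbf R$ if and only if the underlying undirected graph has at most two circuits.*

*Proof.* Represent each branch by a part of $\Omega$ of measure one, and cut off the $j_i$ outside a large interval so that (j) holds. Conversely, integrating a differentiable superpotential over each part gives a law $j_i$. So Theorem 1 applies, and $d\ge n$ is the number of pairwise nonproportional nonzero rows of $B$.

If $n=1$, there is one circuit and $d=1$. If $n=2$, either there are exactly two circuits, with no common branch, and $d=2$, or there are three circuits, formed by three paths with common ends, and $d=3$. If $n\ge3$, there are at least three circuits and $d\ge3$. □

### 3.2. COMPOSITIONS OF DERIVATIVES

Let $g,h:[0,1]\to[0,1]$ belong to $\mathcal{DB}_1$, and extend them by their endpoint values. Apply Theorem 2(b) on $[-1,2]^2$ to

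$$F(x,y)=\big(g(x)-y,\ x-h(y)\big).$$

At a solution, $F_1>0$ would imply successively $x=-1$, $F_2<0$, $y=2$ and $F_1<0$. The other nonzero signs are excluded in the same way. Thus $F=0$, and $h(g(x))=x$. This recovers the theorem of [5, 6].

### 3.3. A VECTOR LAW WITH A LINEAR OPERATOR

Let $K=[-1,1]\times[-\frac12,\frac12]$ and $A(x,y)=(y,0)$. Let $T$ embed $\mathbf R^2$ as the constant functions on a set of measure one. Near $K$, put

$$j(x,y)=\frac1{20}\left(\frac{(|y|-x_+^2)_+^2}{y}+\frac{y^3}{3}-x_+^4\,y\right),$$

and cut it off farther away. The first fraction is understood as $0$ when $y=0$. It is of class $C^1$ off the origin, has bounded gradient near $K$, and differs from $y$ by at most $2x^2$. So $j$ is a differentiable superpotential.

For $F=A+\nabla j$, the component $F_2$ is positive when $x\le0$ and has the sign of $|y|-x^2$ when $x>0$. A solution of (P′) must therefore lie in one of the sets

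$$\{y=-\tfrac12,\ x\le2^{-1/2}\},\qquad\{|y|=x^2,\ 0<x\le2^{-1/2}\},\qquad\{y=\tfrac12,\ x\ge2^{-1/2}\}.$$

On the middle set $F_1=y(1-x^3/5)$, and on the other two $|F_1-y|\le3/10$. Thus $F_1$ has the sign of $y\ne0$ on all three. A solution would need $x=1$ if $y<0$ and $x=-1$ if $y>0$, and neither is possible.

Replacing $A$ by $A+I$ and $j$ by $j-\frac12|u|^2$ leaves $F$ unchanged. Hence (P′) can fail even for a linear, strongly monotone operator in the plane.
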